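\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\mv}[2]{\langle #1\,;\,#2\rangle}
\newcommand{\aent}{\overline{\Gamma}{}^{*}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\rows}{\mathrm{rows}}
\newcommand{\full}{\mathrm{full}}

\title{1-Relaxation of Multivalued Dependencies:\\
From Disjoint Antecedents to Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The degree to which data violates a multivalued dependency (MVD) can be
measured by a conditional mutual information. An implication between MVDs has
a $\lambda$-relaxation if, on every distribution, the violation of the
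consequent is at most $\lambda$ times the total violation of the antecedents.
Kenig and Suciu proved that a true implication has a 1-relaxation whenever its
antecedents are pairwise disjoint. We show that one step beyond this condition
the 1-relaxations have no effective description. First, every linear
information inequality with integer coefficients is equivalent to the
1-relaxation of a true MVD implication whose antecedents form \emph{two}
pairwise disjoint families. By the recently proved undecidability of
information inequalities, 1-relaxation is therefore undecidable for such
implications, and its smallest counterexamples have no computable size bound.
Second, for unrestricted sets of MVDs on $n$ attributes, undecidability
persists for every computable positive integer factor $\lambda(n)$ that is
eventually at most $cn/\log n$, where $c>0$ is an absolute constant. The factor
$n/2$ is known to suffice always. Finally, we construct MVD implications that
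have a 1-relaxation, but for which the Shannon inequalities cannot prove even
the factor $n^{\varepsilon}$, for an absolute constant $\varepsilon>0$.
\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Antecedents & Consequent & Factor $\lambda$ & Is there a $\lambda$-relaxation?\\
\midrule
MVDs and FDs & FD & $1$ & always \cite{KS}\\
one disjoint family of MVDs & MVD & $1$ & always \cite{KS}\\
two disjoint families of MVDs & MVD & $1$ & undecidable (Cor.~\ref{cor:undec})\\
MVDs & MVD & $\le cn/\log n$ & undecidable (Thm.~\ref{thm:large})\\
MVDs and FDs & MVD & $n/2$ & always \cite{Ken}\\
\bottomrule
\end{tabular}
\caption{Relaxation over all distributions, for implications on $n$ attributes
that hold exactly. In the fourth row $\lambda$ is any computable function of
$n$ with positive integer values that obeys the bound for large $n$.}
\label{tab:results}
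\end{table}

Exact reasoning about multivalued dependencies (MVDs) is well understood.
Implication has a finite axiomatization~\cite{BFH} and is decidable in
polynomial time~\cite{Bee}, and a false implication is refuted by a relation
with two tuples~\cite{SDPF}. Dependencies mined from data, however, usually
hold only approximately~\cite{KMPSS}. Following Lee~\cite{Lee}, one measures
the violation of an MVD $\sigma$ by a conditional mutual information
$h(\sigma)$, where $h$ is the entropy function of the data.

Kenig and Suciu~\cite{KS} studied how these violations propagate along an
implication $\Sigma\Rightarrow\tau$. The implication has a
\emph{$\lambda$-relaxation} if
$h(\tau)\le\lambda\sum_{\sigma\in\Sigma}h(\sigma)$ for all $h$. They proved
that every true implication from MVDs and functional dependencies (FDs) on $n$
attributes has an $n^2/4$-relaxation, and Kenig~\cite{Ken} later lowered the
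factor to $n/2$. They also identified two cases in which the factor is~$1$.
In the first, the consequent is an FD. In the second, the antecedents are MVDs
that are pairwise \emph{disjoint}, a syntactic condition recalled in
Definition~\ref{def:disjoint}, and the consequent is an MVD. They asked whether
the factor is always~$1$. All these bounds are proved from the Shannon
inequalities.

\paragraph{The Factor Problem.}
The factor is not always $1$, as Example~\ref{ex:eight} shows. One would then
like to know which implications have a 1-relaxation, or more generally a
$\lambda$-relaxation for a prescribed $\lambda$. We call this the \emph{factor
problem}. Given the exact theory, one might expect an answer in the form of a
weaker disjointness condition, a system of axioms, or a test on small
relations. We show that no answer of these kinds exists.

\paragraph{Results.}
Table~\ref{tab:results} compares our results with the known ones. The main
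theorem, in Section~\ref{sec:two}, translates an arbitrary linear information
inequality with integer coefficients into a true MVD implication, which has a
1-relaxation exactly when the inequality is valid. Its antecedents split into
two families, and each family satisfies the disjointness condition
of~\cite{KS}. Information inequalities were recently shown to be
undecidable~\cite{Bag1,Chen,Bag2}. Thus 1-relaxation always holds for one
disjoint family and is undecidable for two.

In Section~\ref{sec:large} we allow arbitrary sets of MVDs and a growing
factor. There is a constant $c>0$ such that the problem is undecidable for
every computable positive integer factor $\lambda(n)$ that is eventually at
most $cn/\log n$. This range comes within a logarithmic factor of $n/2$, where
the answer is always yes.

In Section~\ref{sec:gap} we examine the natural decidable substitute, which is
to compute by linear programming the best factor that the Shannon inequalities
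prove. For some $\varepsilon>0$ and all large $n$, we construct an MVD
implication on $n$ attributes that has a 1-relaxation, although the Shannon
inequalities do not prove the factor $n^{\varepsilon}$. Neither this
construction nor the main theorem depends on the recent undecidability results.

\paragraph{Two Consequences.}
Two familiar properties of exact implication are lost, already for two disjoint
families. The 1-relaxations have no sound and complete recursively enumerable
proof system. Also, the two-tuple counterexamples of~\cite{SDPF,KS} have no
analogue, since no computable function of $n$ bounds the number of tuples
needed to refute a 1-relaxation.

\paragraph{Earlier Work.}
The closest result is due to Chen~\cite[Theorem~12]{Chen}. He proves that
1-relaxation is undecidable when the antecedents are FDs and independences
between two individual variables, even if the best factor is promised to be $1$
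or $2$. Those independences are not MVDs, and in that class the existence of a
finite factor is itself undecidable. For MVDs, a finite factor exists exactly
when a polynomial-time test succeeds, so all the difficulty has to be placed in
the value of the factor. We use the undecidability of information inequalities
as a black box, and we do not obtain a promise version.

Several of our tools are borrowed. They are additive secret sharing, the
convolution and tightening of almost entropic functions~\cite{Mat,MC}, and a
normal form for inequalities of the kind used in~\cite{AKNS2}. The Shannon
inequalities are known to lose a constant factor in index coding~\cite{SJ} and
in the exponents of query size bounds~\cite{ANS}. Our passage from a constant
to a polynomial gap follows the lexicographic products of Blasiak, Kleinberg
and Lubetzky~\cite{BKL}.

\section{Notation and Preliminaries}

All ground sets are finite. We write $[m]=\{1,\dots,m\}$, write $XY$ for
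$X\cup Y$, and identify an element with its singleton. Logarithms are in
base~$2$. A \emph{list} may contain repetitions.

\subsection{Polymatroids and Entropic Functions}

A \emph{polymatroid} on $V$ is a monotone submodular function
$h:2^V\to\mathbb R_+$ with $h(\emptyset)=0$. These conditions are the
\emph{Shannon inequalities}, and they define the cone $\Gamma(V)$. The joint
entropies of finitely valued random variables indexed by $V$ form a
polymatroid, called \emph{entropic}. The closure of the set of entropic
functions is denoted by $\aent(V)$. We put $h(X|Z)=h(XZ)-h(Z)$ and
$I_h(X;Y|Z)=h(X|Z)-h(X|YZ)$.

Throughout, $K$ stands for either $\Gamma$ or $\aent$, and no construction of
an implication depends on which. A linear inequality on $V$ is \emph{valid in
$K$} if every $h\in K(V)$ satisfies it. Validity in $\Gamma$ means that it
follows from the Shannon inequalities. Validity in $\aent$ means, by
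continuity, that it holds for all distributions.

For $d:V\to\mathbb R_+$ we write $d(S)=\sum_{v\in S}d(v)$. Set functions of
this form are called \emph{modular}. Both choices of $K$ have the following
closure properties.
\begin{itemize}
\item[(C1)] $K(V)$ is closed under non-negative linear combinations.
\item[(C2)] If $h\in K(\Omega)$ and $Z,\,Z_v\subseteq\Omega$ for $v\in V$, then
$S\mapsto h\bigl(\bigcup_{v\in S}Z_v\,\big|\,Z\bigr)$ is in $K(V)$.
\item[(C3)] If $h\in K(V)$ and $d:V\to\mathbb R_+$, then the \emph{convolution}
$(h*d)(S)=\min_{R\subseteq S}\bigl(h(R)+d(S\setminus R)\bigr)$ is in $K(V)$.
\end{itemize}
These are standard for $\Gamma$. For $\aent$, (C1) is in~\cite{Yeu}, (C2)
follows because a conditional entropy function is an average of entropic
functions, and (C3) is a theorem of Mat\'u\v{s}~\cite{Mat}.

For $h\in K(V)$ we define
\[
h^\circ(S)=h(V)-h(V\setminus S),\qquad
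\Delta(h)=h(V)-\sum_{v\in V}h^\circ(v),\qquad
\TC(h)=\sum_{v\in V}h(v)-h(V).
\]
Here $\TC$ is the total correlation and $\Delta$ is the dual total
correlation~\cite{Han}. Both are non-negative. We call $h$ \emph{tight} if
$h^\circ(v)=0$ for all $v$, in which case $\Delta(h)=h(V)$. The next lemma is
known~\cite{MC}. We include its short derivation.

\begin{lem}\label{lem:tight}
Let $h\in K(V)$.
\begin{enumerate}
\item For $v\in V$ and $t\ge0$, the function $h$ extends to a member of
$K(Vz)$, where $z$ is a new element and $h(Sz)=\min\{h(S)+t,\ h(Sv)\}$ for
$S\subseteq V$.
\item The function $S\mapsto h(S)-\sum_{v\in S}h^\circ(v)$ is a tight member of
$K(V)$.
\end{enumerate}
\end{lem}

\begin{proof}
For (1), add $z$ as a copy of $v$ by (C2), and convolve with $d(z)=t$ and
$d(u)=h(u)$ for $u\in V$. For (2), apply (1) with $t=h^\circ(v)$ and condition
on $z$. Since $h(v|S)\ge t$ for $v\notin S$, this subtracts $t$ on the sets
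that contain $v$ and changes no other value. It makes $h^\circ(v)$ zero and
preserves $h^\circ(u)$ for $u\ne v$. Repeat for each $v$.
\end{proof}

\subsection{Multivalued Dependencies}

An \emph{MVD} on $V$ is an unordered pair $\sigma=\mv XY$ of disjoint non-empty
subsets of $V$, called its \emph{sides}. With $Z=V\setminus XY$, it stands for
the dependency $Z\twoheadrightarrow X\mid Y$, or equivalently for the saturated
conditional independence $(X;Y|Z)$. Its \emph{value} is
\begin{equation}\label{eq:value}
h(\sigma)=I_h(X;Y|Z)=h^\circ(XY)-h^\circ(X)-h^\circ(Y)\ \ge 0 .
\end{equation}
The value $h(\Sigma)$ of a list is the sum of the values of its members. By the
chain rule, enlarging the sides of an MVD cannot decrease its value:
\begin{equation}\label{eq:mono}
h(\mv XY)\le h(\mv{X'}{Y'})\qquad\text{if }X\subseteq X'\text{ and }Y\subseteq Y'.
\end{equation}
Subtracting a modular function changes neither the values of MVDs, nor
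$\Delta$, nor $\TC$. By Lemma~\ref{lem:tight}, \emph{a linear inequality
between these quantities is valid in $K$ if and only if it holds for the tight
members of $K$.} We use this fact freely.

\begin{defi}[\cite{KS}]\label{def:disjoint}
Two MVDs are \emph{disjoint} if some side of one of them meets neither side of
the other. A \emph{disjoint family} is a set of pairwise disjoint MVDs.
\end{defi}

Let $P$ be a collection of non-empty, non-overlapping subsets of $V$, called
blocks, and put
\[
\Delta_h(P)=h^\circ\Bigl(\bigcup P\Bigr)-\sum_{B\in P}h^\circ(B).
\]
Arrange the blocks as the leaves of a binary tree. Each internal node gives an
MVD, whose sides are the unions of the blocks below its two children. We call
this set of $|P|-1$ MVDs a \emph{tree for $P$}. It is a disjoint family, and
its value telescopes to $\Delta_h(P)$ by~\eqref{eq:value}. An example is the
\emph{chain} $\{\mv{B_i}{B_{i+1}\cdots B_r}: i<r\}$ for
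$P=\{B_1,\dots,B_r\}$.

A tree for $V$ means a tree for the singletons of $V$, and has value
$\Delta(h)$. Every MVD $\sigma$ belongs to some tree for $V$. We fix one and
write $\sigma^c$ for the set of its other members, so that
\begin{equation}\label{eq:compl}
\Delta(h)=h(\sigma)+h(\sigma^c).
\end{equation}

\subsection{Information Inequalities}

A \emph{form} on a non-empty set $U$ is an expression
$E(h)=\sum_{\emptyset\ne S\subseteq U}c_Sh(S)$ with integer coefficients. We
call $E$ valid in $K$ if $E(h)\ge0$ is. The forms valid in $\aent$ are
co-recursively enumerable (co-r.e.)~\cite[Theorem~7]{AKNS}. Our undecidability
statements rest on the following theorem.

\begin{thm}[{Chen \cite[Section~3.1]{Chen}; see also \cite{Bag1,Bag2}}]
\label{thm:chen}
There are a number $N$ and an algorithm that maps each Turing machine to a form
on $N$ variables, such that the form is valid in $\aent$ if and only if the
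machine does not halt on the empty input.
\end{thm}

Let $F$ be a form on $V$. Replace each occurrence of $-h(S)$ by $h(V|S)-h(V)$,
and expand the positive terms by the chain rule. This gives an identity
\begin{equation}\label{eq:normal}
F(h)=\sum_{i=1}^{M}h(v_i|A_i)-s\cdot h(V),\qquad A_i\subseteq V,\quad v_i\in V\setminus A_i .
\end{equation}
We can increase $s$ by one by adding a chain rule expansion of $h(V)$ to the
sum.

\begin{lem}\label{lem:normal}
Let $E$ be a form on $U$, and let $V=Uo$ for a new element $o$. One can compute
an integer $s_0\ge2$ and, for each $s\ge s_0$, lists $\Theta$ and $\Psi$ of
$O_E(s)$ MVDs on $V$, each containing a chain for $V$, such that the following
are equivalent.
\begin{enumerate}
\item $E$ is valid in $K$.
\item $s\,\Delta(h)\le h(\Theta)$ is valid in $K$.
\item $h(\Psi)\le s\,\Delta(h)$ is valid in $K$.
\end{enumerate}
\end{lem}

\begin{proof}
Every member of $K(U)$ extends to a tight member of $K(V)$, by letting $o$ be a
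copy of all of $U$ in (C2). So (1) says that $E(h)\ge0$ for all tight
$h\in K(V)$. For tight $h$ we have $h(V)=\Delta(h)$. Moreover $h(v|A)=0$ if
$Av=V$, and otherwise $h(v|A)$ is the value of $\mv v{V\setminus Av}$. Apply
\eqref{eq:normal} to $E$ and to $-E$, with $s$ so large that at least one
expansion of $h(V)$ is added in each case. This expansion becomes a chain, and
for tight $h$ we obtain $E(h)=h(\Theta)-s\Delta(h)=s\Delta(h)-h(\Psi)$.
\end{proof}

\section{Definition of the Factor Problem}

\begin{defi}
An \emph{MVD implication} $\Sigma\Rightarrow\tau$ consists of a set $\Sigma$ of
MVDs and an MVD $\tau$, on a set $\Omega$ of attributes. It is \emph{true} if
every $h\in\Gamma(\Omega)$ with $h(\Sigma)=0$ has $h(\tau)=0$. It has a
\emph{$\lambda$-relaxation in $K$} if $h(\tau)\le\lambda\,h(\Sigma)$ is valid in
$K$. For a function $\lambda(n)$, the \emph{factor problem} asks whether a
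given true MVD implication has a $\lambda(|\Omega|)$-relaxation in $\aent$.
\end{defi}

Truth in this sense agrees with classical implication over
relations~\cite[Section~4]{KS}. The antecedents form a set and carry no
weights. In the rest of this section we give two constructions that all our
proofs use.

\subsection{From Dual Total Correlation to a Single Consequent}

It is convenient to work with $\Delta$ in place of $\tau$, and with lists in
place of sets. The following lemma converts back.

\begin{lem}\label{lem:double}
Let $\Sigma$ be a list of MVDs on $W$ and let $W_0\subsetneq W$. Let $P$ consist
of the singletons of $W\setminus W_0$, together with $W_0$ if it is non-empty.
Suppose that no MVD occurs more than $2^q$ times in $\Sigma$. Then one can
compute an MVD implication $\Sigma^+\Rightarrow\tau$ on $2|W|-|W_0|+q$
attributes such that, for all $\lambda\ge1$,
\[
\Sigma^+\Rightarrow\tau\text{ has a $\lambda$-relaxation in }K
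\quad\Longleftrightarrow\quad
\Delta_h(P)\le\lambda\,h(\Sigma)\text{ is valid in }K .
\]
If $q=0$ and $\Sigma$ is a union of two disjoint families, then so is
$\Sigma^+$.
\end{lem}

\begin{proof}
Let $\Omega=WW'Q$, where $W'=\{w':w\in W\setminus W_0\}$ and $Q$ consist of new
attributes and $|Q|=q$. For $X\subseteq W$ put
$X^+=X\cup\{w':w\in X\setminus W_0\}$. The consequent is $\tau=\mv W{W'}$. The
antecedents are the MVDs $\mv w{w'}$ for $w\in W\setminus W_0$, and one MVD
$\mv{X^+Q'}{Y^+}$ for each occurrence of $\mv XY$ in $\Sigma$. Here
$Q'\subseteq Q$ is chosen differently for different occurrences of the same
MVD.

Assume the inequality on the right, and let $f\in K(\Omega)$. The function
$h(S)=f(S^+|Q)$ is in $K(W)$, and $h^\circ(S)=f^\circ(S^+)$. By
\eqref{eq:value} the function $f^\circ$ is superadditive, so
\begin{align*}
f(\tau)&\le f^\circ(W^+)-f^\circ(W_0)-\sum_{w\in W\setminus W_0}\bigl(f^\circ(w)+f^\circ(w')\bigr)\\
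&=\Delta_h(P)+\sum_{w\in W\setminus W_0}f(\mv w{w'}).
\end{align*}
By~\eqref{eq:mono}, $h(\mv XY)=f(\mv{X^+}{Y^+})\le f(\mv{X^+Q'}{Y^+})$. Since
$\lambda\ge1$, we get $f(\tau)\le\lambda f(\Sigma^+)$.

Conversely, let $h\in K(W)$ be tight. Extend it to $f\in K(\Omega)$ by making
each $w'$ a copy of $w$ and making $Q$ constant. Then
$f(\mv w{w'})=h^\circ(w)=0$, so $f(\Sigma^+)=h(\Sigma)$. Also
$f(\tau)=h(W\setminus W_0)=\Delta_h(P)$. Hence a $\lambda$-relaxation gives the
inequality on the right for tight $h$, and so for all $h$.

Finally, the map $X\mapsto X^+$ preserves disjointness of MVDs. Each
$\mv w{w'}$ is disjoint from every other antecedent, because $\{w,w'\}$ meets
at most one of its sides. These MVDs can therefore be added to either family.
\end{proof}

When $W_0=\emptyset$ we have $\Delta_h(P)=\Delta(h)$. A non-empty $W_0$ is
needed only in Section~\ref{sec:large}.

\subsection{Grids and Shared Polymatroids}

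A \emph{grid} is a ground set $V\times J$, with rows indexed by $V$ and columns
by $J$. We mostly use two kinds of MVDs on it. For an MVD $\sigma=\mv XY$ on
$V$ and a non-empty $e\subseteq J$, the \emph{lift} of $\sigma$ to $e$ is
$\sigma^e=\mv{X\times e}{Y\times e}$. For disjoint non-empty $e,e'\subseteq J$,
the \emph{cut} $[e;e']$ is $\mv{V\times e}{V\times e'}$.

For $h\in K(V\times J)$ define $h_e\in K(V)$ by
\[
h_e(S)=h\bigl(S\times e\ \big|\ V\times(J\setminus e)\bigr).
\]
Then $h_e^\circ(S)=h^\circ(S\times e)$, and so $h(\sigma^e)=h_e(\sigma)$.
By~\eqref{eq:mono},
\begin{equation}\label{eq:gridmono}
h_e(\sigma)\le h_{e'}(\sigma)\quad\text{and}\quad\Delta(h_e)\le\Delta(h_{e'})
\qquad\text{if }e\subseteq e'.
\end{equation}
Let $C_h(e)=\Delta_h(\{V\times j:j\in e\})$. This is the value of any tree for
the columns in $e$, and such a tree consists of $|e|-1$ cuts. Directly from the
definitions,
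\begin{equation}\label{eq:columns}
\Delta(h)=C_h(J)+\sum_{j\in J}\Delta(h_j).
\end{equation}

Our counterexamples come from secret sharing. Given random variables indexed by
$V$, with values in an abelian group, write each one as a sum of $|J|$ random
shares, and place the shares along its row. Then a lift has the same value
however many columns it covers, whereas \eqref{eq:columns} counts every column
separately. The next lemma gives a version of this construction for both cones.
For $S\subseteq V\times J$ put
\[
S_v=\{j:(v,j)\in S\},\qquad \rows(S)=\{v:S_v\ne\emptyset\},\qquad
\full(S)=\{v:S_v=J\}.
\]

\begin{lem}\label{lem:share}
For $g\in K(V)$ and $J\ne\emptyset$ there is $h\in K(V\times J)$, called the
\emph{sharing} of $g$, in which every lift $\sigma^e$ has value $g(\sigma)$ and
every cut has value $\TC(g)$. In particular, $\Delta(h_e)=\Delta(g)$ and
$C_h(e)=(|e|-1)\TC(g)$ for all non-empty $e\subseteq J$.
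\end{lem}

\begin{proof}
Put $d(v,j)=g(v)$ and
\[
f(S)=g(\rows(S))+\sum_{v\in V}g(v)\min\{|S_v|,\,|J|-1\}.
\]
The function $T\mapsto\min\{|T|,|J|-1\}$ is the entropy of $|J|$ random bits of
even parity. So $f$ is in $K$ by (C1) and (C2), and $h=f*d$ is in $K$ by (C3).
For $R\subseteq S$,
\[
f(R)+d(S\setminus R)=d(S)+g(\rows(R))-\sum_{v\in\full(R)}g(v).
\]
We have $\full(R)\subseteq\rows(R)$ and $\full(R)\subseteq\full(S)$, and the
function $X\mapsto g(X)-\sum_{v\in X}g(v)$ is non-increasing. The minimum is
therefore attained at $R=\full(S)\times J$, and
\[
h(S)=d(S)+g(\full(S))-\sum_{v\in\full(S)}g(v).
\]
For non-empty $e$ this gives
$h^\circ(X\times e)=g^\circ(X)+(|e|-1)\sum_{v\in X}g(v)$. Both claims now
follow from~\eqref{eq:value}.
\end{proof}

\begin{exa}\label{ex:eight}
Let $V=J=[2]$, and let $\Sigma$ consist of the cut $[1;2]$ and the lift
$\mv12^J$. By \eqref{eq:gridmono} and~\eqref{eq:columns},
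$\Delta(h)\le2h(\Sigma)$ is valid in $\Gamma$. Sharing two equal uniform bits
gives four bits of even parity, for which $\Delta(h)=3$ and $h(\Sigma)=2$. By
Lemma~\ref{lem:double}, there is a true MVD implication on eight attributes
that has no 1-relaxation in $\aent$.
\end{exa}

\section{Two Disjoint Families: Undecidable}\label{sec:two}

A true MVD implication whose antecedents form one disjoint family has a
1-relaxation in $\Gamma$ \cite[Section~4.3]{KS}. In this section we show that
two families can express any information inequality.

\begin{thm}\label{thm:main}
From a form $E$ one can compute a true MVD implication
$\Sigma_1\cup\Sigma_2\Rightarrow\tau$, in which $\Sigma_1$ and $\Sigma_2$ are
each a disjoint family, such that for both $K=\Gamma$ and $K=\aent$:
\[
\Sigma_1\cup\Sigma_2\Rightarrow\tau\text{ has a 1-relaxation in }K
\quad\Longleftrightarrow\quad E\text{ is valid in }K .
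\]
\end{thm}

We first draw two conclusions. In both, the implications are true MVD
implications whose antecedents are given as two disjoint families.

\begin{cor}\label{cor:undec}
Deciding whether such an implication has a 1-relaxation in $\aent$ is
co-r.e.-complete. Hence no sound recursively enumerable proof system derives
all these 1-relaxations.
\end{cor}

\begin{proof}
A 1-relaxation is the validity of a form, so the problem is co-r.e. Hardness
follows from Theorems~\ref{thm:chen} and~\ref{thm:main}. A co-r.e.-complete set
is not recursively enumerable.
\end{proof}

We evaluate an inequality on a relation by taking the uniform distribution over
its tuples.

\begin{cor}\label{cor:small}
For every computable function $b$ there is such an implication
$\Sigma\Rightarrow\tau$, on some number $n$ of attributes, for which
$h(\tau)\le h(\Sigma)$ holds on all relations with at most $b(n)$ tuples but
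fails on some larger relation.
\end{cor}

\begin{proof}
By the theorem of Chan and Yeung~\cite{CY}, a form that is not valid in $\aent$
fails on a relation $\{(xG_1,\dots,xG_n):x\in G\}$, where $G$ is a finite group
with subgroups $G_i$. Up to renaming of values there are finitely many
relations with $n$ attributes and at most $b(n)$ tuples. On each of them the
inequality compares the logarithms of two rational numbers, so it can be
checked. If the statement failed for $b$, these checks would decide the problem
of Corollary~\ref{cor:undec}.
\end{proof}

To prove the theorem we start from the inequality $h(\Psi)\le s\Delta(h)$ of
Lemma~\ref{lem:normal}. The obstacle is the coefficient $s$, since $s$ copies
of a tree cannot be placed in fewer than $s$ disjoint families. We first reduce
$s$ to $2$, and then build the two families.

\subsection{Reducing the Coefficient to Two}

The idea is to put the $s$ copies of $\Delta$ on $s$ separate layers of
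columns. Each member of $\Psi$ gets its own path through the layers, and any
decrease in its value along the path is paid for by a non-negative error term.

\begin{lem}\label{lem:two}
Let $\Psi=(\sigma_1,\dots,\sigma_M)$ be a non-empty list of MVDs on $V$, and
let $s\ge2$. One can compute a list $\Pi$ of at least two MVDs, on another
ground set, such that $h(\Pi)\le2\Delta(h)$ is valid in $K$ if and only if
$h(\Psi)\le s\Delta(h)$ is valid in $K$.
\end{lem}

\begin{proof}
We use the grid $V\times J$ with $J=[s]\times[M]$, and write $h_{k,i}$ for
$h_{\{(k,i)\}}$. Define the \emph{layers} $e_k=\{k\}\times[M]$, the
\emph{paths} $p_i=[s]\times\{i\}$, and the \emph{links}
$\ell_{k,i}=\{(k-1,i),(k,i)\}$ for $2\le k\le s$.

For non-empty $e\subseteq J$ put
$R_h(e)=\sum_{v\in V}\Delta_h(\{(v,j):j\in e\})$, where the blocks are single
cells. Let $T_h(e)$ be $\Delta_h$ of the collection of all cells of
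$V\times e$. Grouping these cells by rows or by columns gives
\begin{equation}\label{eq:twoways}
T_h(e)=R_h(e)+\Delta(h_e)=C_h(e)+\sum_{j\in e}\Delta(h_j).
\end{equation}
Grouping the whole grid by layers or by paths gives
\begin{equation}\label{eq:twoparts}
\Delta(h)=\Delta_h(\{V\times e_k\}_k)+\sum_kT_h(e_k)
=\Delta_h(\{V\times p_i\}_i)+\sum_iT_h(p_i).
\end{equation}
Let $\Pi$ be a list whose value is
\begin{align*}
h(\Pi)={}&\Delta_h(\{V\times e_k\}_k)+\sum_{k=1}^sR_h(e_k)\\
&+\Delta_h(\{V\times p_i\}_i)
+\sum_{i=1}^M\Bigl(\sum_{k=2}^sR_h(\ell_{k,i})+h_{1,i}(\sigma_i)+\Delta(h_{s,i})\Bigr).
\end{align*}
Such a list exists, since each term is the value of a lift or a sum of values
of trees. It contains at least one cut and one lift.

Subtract $h(\Pi)$ from the sum of the two expressions in~\eqref{eq:twoparts}.
By~\eqref{eq:twoways} we may substitute
\begin{align*}
T_h(e_k)-R_h(e_k)&=\Delta(h_{e_k}),\\
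T_h(p_i)&=C_h(p_i)+\textstyle\sum_{k=1}^s\Delta(h_{k,i}),\\
R_h(\ell_{k,i})&=C_h(\ell_{k,i})+\Delta(h_{k-1,i})+\Delta(h_{k,i})-\Delta(h_{\ell_{k,i}}).
\end{align*}
The result is the identity
\begin{equation}\label{eq:slack2}
2\Delta(h)-h(\Pi)=\sum_{k=1}^s\Delta(h_{e_k})
+\sum_{i=1}^M\bigl(\alpha_i+\beta_i-h_{1,i}(\sigma_i)\bigr),
\end{equation}
where
\[
\alpha_i=C_h(p_i)-\sum_{k=2}^sC_h(\ell_{k,i}),\qquad
\beta_i=\sum_{k=2}^s\bigl(\Delta(h_{\ell_{k,i}})-\Delta(h_{k,i})\bigr).
\]

Suppose that $h(\Psi)\le s\Delta(h)$ is valid, and let $h\in K(V\times J)$. The
cuts $[\{(k-1,i)\};\{(k,i),\dots,(s,i)\}]$ form a chain of value $C_h(p_i)$. By
\eqref{eq:mono} the $k$-th has value at least $C_h(\ell_{k,i})$, so
$\alpha_i\ge0$.

Every summand of $\beta_i$ is non-negative by~\eqref{eq:gridmono}. In addition,
\eqref{eq:compl} and~\eqref{eq:gridmono} give
$\Delta(h_{\ell_{k,i}})\ge h_{k-1,i}(\sigma_i)+h_{k,i}(\sigma_i^c)$, that is,
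\[
\Delta(h_{\ell_{k,i}})-\Delta(h_{k,i})\ \ge\ h_{k-1,i}(\sigma_i)-h_{k,i}(\sigma_i).
\]
Fix $r\in[s]$. We use this bound for $k\le r$ and non-negativity for $k>r$, and
obtain
\[
h_{1,i}(\sigma_i)-\beta_i\ \le\ h_{r,i}(\sigma_i)\ \le\ h_{e_r}(\sigma_i).
\]
Sum over $i$ and apply the hypothesis to $h_{e_r}\in K(V)$:
\[
\sum_{i=1}^M\bigl(h_{1,i}(\sigma_i)-\beta_i\bigr)\le h_{e_r}(\Psi)\le s\,\Delta(h_{e_r}).
\]
Averaging over $r$ shows that \eqref{eq:slack2} is non-negative.

Conversely, let $h$ be the sharing of $g\in K(V)$. By Lemma~\ref{lem:share} we
have $\alpha_i=\beta_i=0$, so \eqref{eq:slack2} equals $s\Delta(g)-g(\Psi)$. If
$h(\Pi)\le2\Delta(h)$ is valid, this number is non-negative for every $g$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemmas~\ref{lem:normal} and~\ref{lem:two} we can compute a list $\Pi$ such
that $E$ is valid in $K$ if and only if $h(\Pi)\le2\Delta(h)$ is. We now write
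$V$ for its ground set and $\Pi=(\sigma_1,\dots,\sigma_M)$, where $M\ge2$.

Take the grid $V\times J$ with $J=[2]\times[M]$, and put $e_k=\{k\}\times[M]$
and $p_i=[2]\times\{i\}$. Let $\Sigma$ consist of the following two parts.
\begin{itemize}
\item The first part has the cut $[e_1;e_2]$, and the lifts of a chain for $V$
to $e_1$ and to $e_2$.
\item The second part has a chain of cuts for the columns in $e_1$, and another
for the columns in $e_2$. For each $i$ it also has the lift of $\sigma_i$ to
$p_i$, and the lifts of every member of $\sigma_i^c$ to the single columns
$(1,i)$ and $(2,i)$.
\end{itemize}

\paragraph{Each part is a disjoint family.}
Lifts of disjoint MVDs are disjoint, whichever columns they use. MVDs that use
non-overlapping sets of columns are also disjoint. In the first part this
covers all pairs of lifts. A lift to $e_k$ is disjoint from $[e_1;e_2]$ because
it misses the side $V\times e_{3-k}$.

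In the second part the cuts are pairwise disjoint. A lift with index $i$ lies
in $V\times p_i$, and $p_i$ contains only one column of $e_k$. It therefore
misses a side of every cut inside $e_k$. Lifts with different indices use
different columns. Two lifts with the same index $i$ either come from different
members of the tree $\{\sigma_i\}\cup\sigma_i^c$, or come from the same member
of $\sigma_i^c$ and use different columns. In both cases they are disjoint.

Since $M\ge2$, no MVD lies in both parts, so $\Sigma$ has no repetitions.

\paragraph{The inequality $\Delta(h)\le h(\Sigma)$.}
The cuts of $\Sigma$ together form a tree for all the columns, of value
$C_h(J)$. Hence \eqref{eq:compl} and~\eqref{eq:columns} give
\begin{equation}\label{eq:slack1}
h(\Sigma)-\Delta(h)=\Delta(h_{e_1})+\Delta(h_{e_2})
-\sum_{i=1}^M\bigl(h_{1,i}(\sigma_i)+h_{2,i}(\sigma_i)-h_{p_i}(\sigma_i)\bigr).
\end{equation}
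By~\eqref{eq:gridmono}, the larger of $h_{1,i}(\sigma_i)$ and
$h_{2,i}(\sigma_i)$ is at most $h_{p_i}(\sigma_i)$. The smaller is at most
their average, and so at most
$\frac12\bigl(h_{e_1}(\sigma_i)+h_{e_2}(\sigma_i)\bigr)$. Therefore
\[
h(\Sigma)-\Delta(h)\ \ge\ \sum_{k=1}^2\Bigl(\Delta(h_{e_k})-\tfrac12h_{e_k}(\Pi)\Bigr),
\]
which is non-negative if $h(\Pi)\le2\Delta(h)$ is valid. Conversely, for the
sharing of $g\in K(V)$, the value of~\eqref{eq:slack1} is $2\Delta(g)-g(\Pi)$.
Thus $\Delta(h)\le h(\Sigma)$ is valid in $K$ if and only if $E$ is.

\paragraph{The implication.}
Apply Lemma~\ref{lem:double} with $W_0=\emptyset$ and $q=0$. The resulting
antecedents form two disjoint families, and the implication has a 1-relaxation
in $K$ if and only if $E$ is valid in $K$. It remains to show that it is true.
Since $\Delta(h_{k,i})\le\Delta(h_{e_k})$, equation~\eqref{eq:columns} shows
that $\Delta(h)\le M\cdot h(\Sigma)$ is valid in $\Gamma$, whatever $E$ is. So
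the implication has an $M$-relaxation in $\Gamma$, and is true. \qed

\section{Large Factors: Still Undecidable}\label{sec:large}

We now drop the restriction to two families and ask whether a generous factor
makes the problem easier. For $\lambda(n)=n/2$ the answer to the factor problem
is always yes~\cite{Ken}.

\begin{thm}\label{thm:large}
There is a constant $c>0$ with the following property. Let $\lambda$ be a
computable function with positive integer values such that
$\lambda(n)\le cn/\log n$ for all sufficiently large $n$. Then the factor
problem for $\lambda$ is co-r.e.-complete.
\end{thm}

The reduction cannot afford any slack, because an invalid form may fail by an
arbitrarily small margin. We therefore need a small set of cuts whose factor is
exactly a given integer.

\begin{lem}\label{lem:cuts}
Let $s$ be a prime and $L$ a positive integer with $Ls\le2^s-2$. For any $V$
there are a set $J$ of $Ls+1$ columns and cuts $\gamma_1,\dots,\gamma_s$ such
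that $C_h(J)\le L\sum_ih(\gamma_i)$ for all $h\in\Gamma(V\times J)$.
\end{lem}

\begin{proof}
As $s$ is prime, rotation divides the non-constant words of $\{0,1\}^s$ into
$(2^s-2)/s$ classes of size $s$. Let $J$ consist of the zero word and $L$ of
these classes. Let $\gamma_i$ be the cut between the words of $J$ whose $i$-th
bit is $0$ and those whose $i$-th bit is $1$. Both sides are non-empty. Indices
are read modulo $s$.

Fix $p$. Divide $J$ according to bit $p$, then divide each part according to
bit $p+1$, and so on, leaving a part unchanged if the bit is constant on it.
This produces a tree for the columns. Let $n_l$ be the number of its cuts made
by bit $p+l$, for $0\le l<s$. By~\eqref{eq:mono},
\[
C_h(J)\le\sum_{l}n_l\,h(\gamma_{p+l}).
\]
The numbers $n_l$ do not depend on $p$, because $J$ is invariant under
rotation, and their sum is $|J|-1=Ls$. Averaging over the $s$ values of $p$
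proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
The problem is co-r.e., as in Corollary~\ref{cor:undec}. Let $N$ be as in
Theorem~\ref{thm:chen} and put $c=1/(16(N+1))$. Given a form $E$ on $N$
variables, take $V$ and $s_0$ from Lemma~\ref{lem:normal}, so that $|V|=N+1$.

Let $n$ be large, let $L=\lambda(n)$, and let $s$ be a prime between $2\log n$
and $4\log n$. Then $s\ge s_0$ and $Ls\le4cn\le2^s-2$. Take $\Theta$ from
Lemma~\ref{lem:normal}, and $J$ and the $\gamma_i$ from Lemma~\ref{lem:cuts}.
Let $\Sigma$ be the list consisting of $\gamma_1,\dots,\gamma_s$ and the lifts
of all members of $\Theta$ to $J$. Let $W_0=V\times j_0$ be one column, and let
$P$ be as in Lemma~\ref{lem:double}. By Lemma~\ref{lem:cuts}
and~\eqref{eq:gridmono},
\begin{equation}\label{eq:large}
\Delta_h(P)=C_h(J)+\sum_{j\ne j_0}\Delta(h_j)
\le L\Bigl(\sum_{i=1}^sh(\gamma_i)+s\,\Delta(h_J)\Bigr).
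\end{equation}

If $E$ is valid in $\aent$, then $s\Delta(h_J)\le h_J(\Theta)$ for
$h\in\aent(V\times J)$, and \eqref{eq:large} gives
$\Delta_h(P)\le L\,h(\Sigma)$. If $E$ is not valid, take $g\in\aent(V)$ with
$g(\Theta)<s\Delta(g)$. Its sharing satisfies
\[
\Delta_h(P)=Ls\,\TC(g)+Ls\,\Delta(g)>L\bigl(s\,\TC(g)+g(\Theta)\bigr)=L\,h(\Sigma).
\]
In either case $\Theta$ contains a chain for $V$, so \eqref{eq:large} shows that
$\Delta_h(P)\le Ls\,h(\Sigma)$ is valid in~$\Gamma$.

Lemma~\ref{lem:double} now gives a true MVD implication that has an
$L$-relaxation in $\aent$ if and only if $E$ is valid in $\aent$. It has
$|V|(2Ls+1)+q$ attributes, and $|V|(2Ls+1)\le n/2+|V|$. The list $\Sigma$ has
$O_E(\log n)$ members. So for large $n$ we may choose $q$ to make the number of
attributes exactly $n$. All the requirements on $n$ can be checked, and the
reduction finds a suitable $n$ by search. Theorem~\ref{thm:chen} completes the
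proof.
\end{proof}

\section{Shannon Inequalities: A Polynomial Gap}\label{sec:gap}

The best factor in $\Gamma$ is the value of a linear program, and it is an
upper bound on the best factor in $\aent$. The two can differ. Zhang and
Yeung~\cite{ZY} found a form on four variables that is valid in $\aent$ but not
in $\Gamma$, and Theorem~\ref{thm:main} applies to it. We now show that the
ratio can be polynomially large.

\begin{thm}\label{thm:gap}
There is $\varepsilon>0$ such that, for every sufficiently large $n$, some true
MVD implication on $n$ attributes has a 1-relaxation in $\aent$ and no
$n^\varepsilon$-relaxation in $\Gamma$.
\end{thm}

The theorem follows from an amplification result that applies to every form.

\begin{prop}\label{prop:amp}
For every form $E$ there are a constant $B$ and lists $\Sigma_k$, for $k\ge1$,
of at most $B^k$ MVDs on at most $B^k$ elements, with the following properties.
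\begin{enumerate}
\item If $E$ is valid in $K$, then $\Delta(h)\le h(\Sigma_k)$ is valid in $K$
for all $k$.
\item If $E$ is not valid in $K$, then there is $\theta>1$ such that
$\Delta(h)\le\theta^k\,h(\Sigma_k)$ is not valid in $K$ for any sufficiently
large $k$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $E$ be the Zhang--Yeung form, and let $k$ be largest with $3B^k\le n$.
Apply Lemma~\ref{lem:double} to $\Sigma_k$, with $W_0=\emptyset$ and with
$q\ge B^k$ chosen to give $n$ attributes. The implication has a 1-relaxation in
$\aent$. In particular it holds exactly on all two-tuple relations, so it is
true by~\cite[Section~4]{KS}. For large $n$ it has no $\theta^k$-relaxation in
$\Gamma$. Any positive $\varepsilon<\log\theta/\log B$ will do.
\end{proof}

\subsection{An Inequality That Can Be Iterated}

We first rewrite $E$ as a comparison between $\Delta$ and $\TC$, with error
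terms that vanish on a counterexample.

\begin{lem}\label{lem:base}
For every form $E$ there are an integer $s\ge2$ and a list $\Phi$ of MVDs on a
set $V$ with the following properties.
\begin{enumerate}
\item If $E$ is valid in $K$, then so is $(s-1)\Delta(h)\le\TC(h)+h(\Phi)$.
\item Otherwise there is a tight $g\in K(V)$ with $g(\Phi)=0$, $\TC(g)=1$ and
$(s-1)\Delta(g)>1$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $E$ be a form on $U$ and put $V_0=Uo$. Applying~\eqref{eq:normal} to
$E(h)-\sum_{v\in V_0}h(v)$, we write
\begin{equation}\label{eq:base}
E(h)=\sum_{v\in V_0}h(v)+\sum_{i=1}^Mh(v_i|A_i)-s\cdot h(V_0),\qquad s,M\ge2 .
\end{equation}
Let $V=V_0\cup\{z_1,\dots,z_M\}$. The list $\Phi$ contains each
$\mv{v_i}{V\setminus A_iz_iv_i}$ once and each $\mv{z_i}{V\setminus v_iz_i}$
exactly $s$ times. For tight $h$ these MVDs have values $h(v_i|A_iz_i)$ and
$h(z_i|v_i)$.

For (1) we may assume that $h$ is tight. We have
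$h(V)\le h(V_0)+\sum_ih(z_i|v_i)$ and $h(v_i|A_i)\le h(z_i)+h(v_i|A_iz_i)$.
Together with $E(h)\ge0$, this gives
$s\,h(V)\le\sum_{v\in V}h(v)+h(\Phi)$, which is the claim.

For (2), take $g\in K(U)$ with $E(g)<0$ and let $o$ be a copy of $U$. Add the
$z_i$ one at a time by Lemma~\ref{lem:tight}(1), with $v=v_i$ and
$t=g(v_i|A_i)$. Then
\[
g(z_i)=g(v_i|A_i),\qquad g(z_i|v_i)=0,\qquad g(v_i|A_iz_i)=0 .
\]
So $g$ is tight, $g(\Phi)=0$, and \eqref{eq:base} becomes
$\TC(g)-(s-1)\Delta(g)=E(g)<0$. In particular $\Delta(g)>0$. Hence $g$ is not
modular, and $\TC(g)>0$. Rescale to make $\TC(g)=1$.
\end{proof}

Put $\kappa=s/(s-1)$, so that $1<\kappa\le2$. In case (2) put
$\rho=\sum_{v}g(v)=1+g(V)$, so that $\rho>\kappa$.

We now iterate. For a word $x$ over $V$ of length at most $k$, let
$L_x\subseteq V^k$ be the set of words with prefix $x$. If $|x|<k$ and
$X\subseteq V$, let $L_{xX}=\bigcup_{v\in X}L_{xv}$. The list $\Phi_k$ on $V^k$
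consists of the MVDs $\mv{L_{xX}}{L_{xY}}$, for all $x$ of length less than $k$
and all members $\mv XY$ of $\Phi$.

\begin{lem}\label{lem:power}
Let $k\ge1$.
\begin{enumerate}
\item If $E$ is valid in $K$, then so is
$\Delta(h)+\TC(h)\le\kappa^k\bigl(\TC(h)+h(\Phi_k)\bigr)$.
\item Otherwise there is a tight $g_k\in K(V^k)$ with $g_k(\Phi_k)=0$,
$g_k(V^k)=\rho^k-1$ and $\sum_{u\in V^k}g_k(u)\le\rho^k$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $h\in K(V^k)$ and put $t(x)=\sum_{u\in L_x}h(u)-h^\circ(L_x)$. For
$|x|<k$ define $h^x\in K(V)$ by $h^x(X)=h(L_{xX}\mid V^k\setminus L_x)$. Then
$(h^x)^\circ(X)=h^\circ(L_{xX})$, and therefore
\[
\sum_{v\in V}t(xv)-t(x)=\Delta(h^x),\qquad \sum_{|x|<k}h^x(\Phi)=h(\Phi_k).
\]
Subadditivity gives $\TC(h^x)\le t(x)$. Applying Lemma~\ref{lem:base} to $h^x$,
we get
\[
\sum_{v\in V}t(xv)\le\kappa\,t(x)+h^x(\Phi).
\]
Sum this over the words of each length in turn. The value of $t$ at the empty
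word is $\TC(h)$, and its sum over the words of length $k$ is
$\Delta(h)+\TC(h)$. The claim follows.

(2) We construct $g_k$ by induction, together with weights $d_k(u)\ge g_k(u)$
of total $d_k(V^k)=\rho^k$. On the one-point set $V^0$ take $g_0=0$ and
$d_0=1$. View $V^{k+1}$ as the grid $V\times V^k$, and put
\[
d_{k+1}(v,u)=g(v)\,d_k(u),\qquad
f(S)=g(\rows(S))+\sum_{v\in V}g(v)\,g_k(S_v),\qquad g_{k+1}=f*d_{k+1}.
\]
By (C1)--(C3), $g_{k+1}$ is in $K$. It is bounded by $d_{k+1}$, whose total is
$\rho^{k+1}$. For $R\subseteq S$,
\[
f(R)+d_{k+1}(S\setminus R)
=g(\rows(R))+\sum_{v\in V}g(v)\bigl[g_k(R_v)+d_k(S_v\setminus R_v)\bigr].
\]
The bracket is always at least $g_k(S_v)$. If $v\in\full(S)\setminus\rows(R)$,
it equals $\rho^k=g_k(S_v)+1$. Since
$g(\rows(R))+\sum_{v\in\full(S)\setminus\rows(R)}g(v)\ge g(\full(S))$, we obtain
the lower bound in
\begin{equation}\label{eq:sandwich}
g(\full(S))\ \le\ g_{k+1}(S)-\sum_{v\in V}g(v)\,g_k(S_v)\ \le\ g(\rows(S)).
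\end{equation}
The upper bound comes from $R=S$. The two bounds agree in the two cases that we
need.

If $S$ is a union of rows, then $\full(S)=\rows(S)$. On such sets $g_{k+1}$ is
thus $g$ plus a modular function. So the members of $\Phi_{k+1}$ with empty
prefix have value zero, and
$g_{k+1}(V^{k+1})=(\rho-1)+\rho(\rho^k-1)=\rho^{k+1}-1$.

If $S$ contains all rows other than $v$, both bounds in~\eqref{eq:sandwich}
equal $g(V)$, because $g$ is tight. On such sets $g_{k+1}(S)$ is a constant
plus $g(v)g_k(S_v)$. So $g_{k+1}$ is tight, and the members of $\Phi_{k+1}$
whose prefix begins with $v$ have value zero.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:amp}}

It remains to pay for the term $\TC$ with MVDs. The direct way is the identity
\begin{equation}\label{eq:tcsum}
\sum_{u\in W}h(\mv u{W\setminus u})=\TC(h)+\Delta(h)\qquad(h\in K(W)),
\end{equation}
but its left side is large on $g_k$. We therefore use a grid with many columns,
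and incur this cost only once.

Take the grid $V^k\times J$ with $|J|=m+1$ and $m=4^k$, and put
$w=\lceil\kappa^k\rceil$. The list $\Sigma_k$ consists of $w$ copies of each of
the following:
\begin{itemize}
\item a chain of cuts for all the columns;
\item the lifts of $\mv u{V^k\setminus u}$ to $J$, for all $u\in V^k$;
\item the lifts of all members of $\Phi_k$ to each single column.
\end{itemize}
The grid and the list have size at most $B^k$, for a constant $B$ depending
only on $E$.

Suppose that $E$ is valid in $K$, and let $h\in K(V^k\times J)$. The chain rule
along row $u$ gives $\sum_jh_j(u)\le h_J(u)$. Also
$\sum_jh_j(V^k)=h_J(V^k)-C_h(J)$, by the definition of $C_h$. Hence
\[
\sum_{j\in J}\TC(h_j)\le\TC(h_J)+C_h(J).
\]
Combining this with~\eqref{eq:columns} and Lemma~\ref{lem:power}(1), we find
\begin{align*}
\Delta(h)&\le C_h(J)+(w-1)\sum_j\TC(h_j)+w\sum_jh_j(\Phi_k)\\
&\le w\Bigl(C_h(J)+\TC(h_J)+\sum_jh_j(\Phi_k)\Bigr)\ \le\ h(\Sigma_k).
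\end{align*}
The last step applies~\eqref{eq:tcsum} to $h_J$. This proves (1).

Suppose that $E$ is not valid in $K$, and let $h$ be the sharing of $g_k$. By
Lemma~\ref{lem:power}(2) we have $\TC(g_k)\le1$ and $\Delta(g_k)=\rho^k-1$.
Lemma~\ref{lem:share}, \eqref{eq:columns} and~\eqref{eq:tcsum} then give
\[
\Delta(h)\ge m(\rho^k-1),\qquad h(\Sigma_k)\le w(m+\rho^k).
\]
We have $w\le2\kappa^k$. Once $\rho^k\ge2$, it follows that $\Delta(h)>0$ and
\[
\Delta(h)\ \ge\ \frac18\Bigl(\frac{\min\{4,\rho\}}{\kappa}\Bigr)^{k}h(\Sigma_k).
\]
Since $\kappa<\min\{4,\rho\}$, statement (2) holds for any $\theta$ strictly
between $1$ and $\min\{4,\rho\}/\kappa$. \qed

\section{Discussion and Future Work}

\paragraph{Approximating the Factor.}
Our undecidability results concern an exact threshold. They do not exclude an
algorithm that computes the best factor of an MVD implication to any requested
precision. Theorem~\ref{thm:gap} shows only that the Shannon linear program is
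not such an algorithm. A related question, whether forms can be optimized
approximately over the almost entropic functions of unit joint entropy, is left
open in~\cite{Chen}.

\paragraph{The Exponent $\varepsilon$.}
We have not optimized the exponent in Theorem~\ref{thm:gap}. By~\cite{Ken}, the
Shannon inequalities always prove the factor $n/2$. It would be interesting to
know whether an implication with a 1-relaxation in $\aent$ can require the
factor $n^{1-o(1)}$ in $\Gamma$.

\paragraph{Two Families and Larger Factors.}
Theorems~\ref{thm:large} and~\ref{thm:gap} place no bound on the number of
disjoint families. We do not know whether the polynomial gap occurs with two
families, or which growing factors remain undecidable in that case.

\begin{thebibliography}{99}

\bibitem{AKNS2}
M.~Abo Khamis, P.~G. Kolaitis, H.~Q. Ngo, and D.~Suciu.
Bag query containment and information theory. In \emph{PODS}, 2020.

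\bibitem{AKNS}
M.~Abo Khamis, P.~G. Kolaitis, H.~Q. Ngo, and D.~Suciu.
Decision problems in information theory. In \emph{ICALP}, 2020.
arXiv:2004.08783.

\bibitem{ANS}
M.~Abo Khamis, H.~Q. Ngo, and D.~Suciu.
What do Shannon-type inequalities, submodular width, and disjunctive Datalog
have to do with one another? In \emph{PODS}, 2017. arXiv:1612.02503.

\bibitem{Bee}
C.~Beeri. On the membership problem for functional and multivalued dependencies
in relational databases. \emph{ACM Trans. Database Syst.}, 5(3), 1980.

\bibitem{BFH}
C.~Beeri, R.~Fagin, and J.~H. Howard. A complete axiomatization for functional
and multivalued dependencies in database relations. In \emph{SIGMOD}, 1977.

\bibitem{BKL}
A.~Blasiak, R.~Kleinberg, and E.~Lubetzky. Lexicographic products and the power
of non-linear network coding. In \emph{FOCS}, 2011. arXiv:1108.2489.

\bibitem{CY}
T.~H. Chan and R.~W. Yeung. On a relation between information inequalities and
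group theory. \emph{IEEE Trans. Inf. Theory}, 48(7), 2002.

\bibitem{Chen}
R.~Chen. Universal linear images of entropy and rank cones.
Preprint, arXiv:2612.24922, 2026.

\bibitem{Han}
T.~S. Han. Nonnegative entropy measures of multivariate symmetric correlations.
\emph{Information and Control}, 36(2), 1978.

\bibitem{Ken}
B.~Kenig. Approximate implication for probabilistic graphical models.
\emph{J. Artif. Intell. Res.}, 82:1--37, 2025. arXiv:2310.13942.

\bibitem{KMPSS}
B.~Kenig, P.~Mundra, G.~Prasaad, B.~Salimi, and D.~Suciu. Mining approximate
acyclic schemes from relations. In \emph{SIGMOD}, 2020.

\bibitem{KS}
B.~Kenig and D.~Suciu. Integrity constraints revisited: from exact to
approximate implication. \emph{Log. Methods Comput. Sci.}, 18(1):5:1--5:40,
2022. arXiv:1812.09987.

\bibitem{Lee}
T.~T. Lee. An information-theoretic analysis of relational databases, part~I.
\emph{IEEE Trans. Software Eng.}, 13(10), 1987.

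\bibitem{Mat}
F.~Mat\'u\v{s}. Two constructions on limits of entropy functions.
\emph{IEEE Trans. Inf. Theory}, 53(1), 2007.

\bibitem{MC}
F.~Mat\'u\v{s} and L.~Csirmaz. Entropy region and convolution.
\emph{IEEE Trans. Inf. Theory}, 62(11), 2016.

\bibitem{SDPF}
Y.~Sagiv, C.~Delobel, D.~S. Parker, and R.~Fagin. An equivalence between
relational database dependencies and a fragment of propositional logic.
\emph{J. ACM}, 28(3), 1981.

\bibitem{SJ}
H.~Sun and S.~A. Jafar. Index coding capacity: how far can one go with only
Shannon inequalities? arXiv:1303.7000, 2013.

\bibitem{Yeu}
R.~W. Yeung. \emph{Information Theory and Network Coding}. Springer, 2008.

\bibitem{ZY}
Z.~Zhang and R.~W. Yeung. On characterization of entropy function via
information inequalities. \emph{IEEE Trans. Inf. Theory}, 44(4), 1998.

\bibitem{Bag1}
\emph{Undecidability of bag query containment and unconditional linear
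information inequalities.} Preprint, arXiv:2612.24918, 2026.

\bibitem{Bag2}
\emph{Diophantus strikes back: undecidability of bag containment.}
Preprint, arXiv:2612.33121, 2026.

\end{thebibliography}

\end{document}
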